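# Optimal inference for an untruncated mean in the quasi-likelihood model with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quasi-likelihood model specifies only how the variance of a response depends on its mean. We show that under right censoring this relation governs the rate at which the untruncated mean can be learned. The response is nonnegative, its mean lies in a known compact interval, the variance function is known and Lipschitz, and the censoring is independent with unknown law. Profiling the Kaplan–Meier likelihood under the two moment constraints gives a confidence set that is valid for every sample size, with no tail or follow-up condition. When the observed time has unbounded support, we give an explicit formula for the order of its length at each pair of response and censoring laws. No valid set has a length of smaller order, even if the censoring law is known. The formula yields a necessary and sufficient condition for the root-$n$ rate. If the variance function is known only up to a fixed error and the censoring time is finite, that rate is never attainable. A parametrically guided local version covers regression. With a suitable bandwidth it is rate optimal when censoring is independent of the covariate and the conditional laws are comparable. The main tool is a nonasymptotic two-sided bound on the censored likelihood ratio under finitely many arbitrary moment constraints. Its constants are absolute but large.

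**Keywords and phrases:** Honest confidence set, Kaplan–Meier likelihood, modulus of continuity, parametric guide, quasi-likelihood, right censoring, variance function.

## 1. Introduction

In the quasi-likelihood model of [33] and [22], a response $Y$ with mean $m$ has variance $V(m)$, and its law is otherwise free. Local polynomial fitting in this model was developed by [15]. Following the idea of a parametric start [19], the authors of [16] showed that a parametric guide can reduce the bias of the local fit. In all these methods, $V$ serves to weight the observations.

Censored versions were proposed by [35] and by Talamakrouni, El Ghouch and Van Keilegom [29], whose paper is the starting point of this one. They apply guided local quasi-likelihood to the synthetic responses of [21]. Their theory concerns a bounded transform of $Y$ that vanishes beyond a fixed time, whereas the usual variance functions describe $Y$ itself. The function $V$ does not appear in their limit law, and their remainder bound is at least of order $(\log n/n)^{2/5}$ whatever the guide. This leaves a basic question open. What can be learned about the mean of a censored response from the quasi-likelihood model alone, and what does the variance function contribute?

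The difficulty lies in the right tail. Limit theorems for untruncated Kaplan–Meier integrals [18, 28, 2] hold at a fixed law, under integrability conditions that involve the unobserved tail. Without some restriction, no useful confidence interval for a mean is uniformly valid, even for complete data [4]. In regression, [32] and [12] recover the tail by assuming an error law common to all covariate values. The quasi-likelihood model makes no such assumption.

Our answer rests on a simple accounting. Mass hidden beyond the end of follow-up adds to the second moment. If $V$ is known, the observed data use up nearly all of the second moment that the model allows, and little is left to hide. A known covariance plays a similar role in robust mean estimation [11]. We obtain three results.

1. **A valid and optimal confidence set.** For a nonnegative response under independent censoring, the profile likelihood gives a set that is valid for all laws in the model and all sample sizes. At every law it is within an absolute factor of the best sample complexity, apart from an additive $\log(1/\alpha)$ at level $1-\alpha$ (Theorem 3.2).
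2. **The optimal length.** When the observed time has unbounded support, we find the order of the optimal length at each pair of laws, as a function of the accuracy to which $V$ is known (Theorem 3.3). For exponential laws with a censored proportion $\pi\neq1/2$, it is $n^{-\min(1/2,\,1-\pi)}$ if $V$ is known. It is $n^{-(1-\pi)/2}$ if $V$ is known up to any fixed error. With complete data both rates are $n^{-1/2}$.
3. **Guided regression.** For a guide that is linear in its parameter and has a known misspecification bound, we give finite-sample inference for the untruncated regression function. The censoring may depend on the covariate, subject to a pooling condition. A matching lower bound holds for covariate-free censoring and comparable conditional laws (Theorem 3.4).

Likelihood ratio inference for censored data goes back to [30], and its asymptotic theory is developed in [26, 24]. Concentration bounds for the Kaplan–Meier estimator appear in [9]. For complete data, finite-sample likelihood ratio bounds with $\log n$ terms are given in [1, 25], and valid procedures without such terms for a nonnegative or bounded mean in [36, 23]. Distribution-dependent optimality of such intervals is studied in [27, 10]. Our Theorem 3.1 allows arbitrary independent censoring and any finite number of unbounded constraints, and has no logarithmic term. The Hellinger modulus that we use comes from [13], and optimality at individual distributions is in the spirit of [7].

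Section 2 describes the procedures, Section 3 states their properties, Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and methodology

### 2.1. The profile likelihood of the quasi-likelihood model

Let $Y\sim F$ on $[0,\infty)$ and $C\sim G$ on $[0,\infty]$ be independent. We observe $n$ independent copies of $(T,\delta)$, where $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$. The law of $(T,\delta)$ is denoted by $P_{F,G}$. Atoms and ties are allowed. We write $Qv=\int v\,dQ$ and
$$S(t)=P(Y>t),\qquad K(t)=P(C\ge t),\qquad H(t)=P(T\ge t)=S(t-)K(t).$$

Let $\mathcal M\subset(0,\infty)$ be a compact interval and $V$ a positive Lipschitz function on it. Put $W(\mu)=V(\mu)+\mu^2$, and fix $w\ge1$ such that $W$ is $(w-1)$-Lipschitz. For $\mu\in\mathcal M$ and a tolerance $\zeta\in[0,1]$, define
$$\mathcal F_\zeta(\mu)=\{Q\text{ on }[0,\infty):\ Qy=\mu,\ |Qy^2-W(\mu)|\le\zeta\}.$$
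The quasi-likelihood model corresponds to $\zeta=0$.

The log-likelihood and the deviance of a law $Q$ are
$$\ell_n(Q)=\sum_{i=1}^n\big[\delta_i\log Q\{T_i\}+(1-\delta_i)\log Q(T_i,\infty)\big],\qquad D_n(Q)=\ell_n(\hat F)-\ell_n(Q).$$
Here $\hat F$ is the Kaplan–Meier estimator, with any remaining mass placed to the right of all observations. It maximizes $\ell_n$, so $D_n$ is nonnegative and convex. Throughout, $0<\alpha\le1/8$. With $z=\log(1/\alpha)$ and the constant $A$ of Theorem 3.1, our confidence set is
$$\mathcal I_n=\{\mu\in\mathcal M:\ D_n(Q)\le A(2+z)\text{ for some }Q\in\mathcal F_\zeta(\mu)\}.\tag{2.1}$$
It requires neither a truncation point nor an estimate of $G$. The law $Q$ may put mass where there are no data.

### 2.2. The guided local version

Now let $X\in[0,1]$ be an observed covariate. The target is $\eta(x_0)$, where $\eta(x)=g(m(x))$, $m(x)=E(Y|X=x)$ and $0<x_0<1$. The link $g$ is bi-Lipschitz on $\mathcal M$.

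The guide is a finite-dimensional space $\mathcal S\subset C^2[0,1]$ that contains the affine functions. For $0\le L\le1$, let $\mathcal E(L)$ be the set of functions with values in $g(\mathcal M)$ that have the form $s+r$, with $s\in\mathcal S$, $r\in C^2[0,1]$ and $\|r''\|_\infty\le L$. Thus $L=0$ means that the guide is correct.

Choose an integer $J$ such that $\|s'\|_\infty\le(J/2)\|s\|_\infty$ on $\mathcal S$, and a bandwidth $h\le h_0=\min(x_0,1-x_0)$. We use $J$ *global cells*, which divide $[0,1]$ into equal intervals, and two *local cells*, $[x_0-h,x_0]$ and $[x_0,x_0+h]$. For a cell $I$, let $n_I$, $D_I$ and $\operatorname{av}_I$ denote the size, the deviance and the average of the subsample with $X_i\in I$. Set
$$z=\log\{7(J+2)/\alpha\},\qquad t_I=B|I|^2+c_W(z/n_I)^{1/2}.$$
Here $c_W$ bounds the lengths of $\mathcal M$ and $W(\mathcal M)$, and $B$ is the constant in Assumption A3 below.

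A function $\tilde\eta=g(\tilde m)\in\mathcal E(L)$ is *accepted* if, for each nonempty cell, there is a law $Q$ with
$$D_I(Q)\le A(2+z),\qquad |Qy-\operatorname{av}_I\tilde m(X_i)|\le t_I,\qquad |Qy^2-\operatorname{av}_IW(\tilde m(X_i))|\le t_I .$$
The guided confidence set is $\mathcal C_n=\{\tilde\eta(x_0):\tilde\eta\text{ is accepted}\}$. The global cells estimate the guide, and the local cells correct it.

## 3. Theoretical properties

### 3.1. The censored deviance

Let $d_G^2(F,Q)=\int(\sqrt{dP_{F,G}}-\sqrt{dP_{Q,G}})^2$ be the squared Hellinger distance between the laws of the observed data.

**Theorem 3.1.** *There is an absolute constant $A$ such that the following holds for all $n$ and $G$. Let $F$ be a law on a Borel set $\mathcal Y\subset[0,\infty)$, and let $u:\mathcal Y\to\mathbb R^k$ be Borel with $F|u|<\infty$. Let $\mathcal P$ be the set of laws $Q$ on $\mathcal Y$ with $Q|u|<\infty$.*

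1. *For every $z\ge0$, with probability at least $1-e^{-z}$, some $Q\in\mathcal P$ satisfies $Qu=Fu$ and $D_n(Q)\le A(k+z)$.*
2. *Let $\mathcal B\subset\mathbb R^k$ be convex and Borel. Suppose that $d_G^2(F,Q)\ge\epsilon$ for all $Q\in\mathcal P$ with $Qu\in\mathcal B$. Then, with probability at least $1-3e^{-n\epsilon/512}$, all these $Q$ satisfy $D_n(Q)\ge n\epsilon/64$.*

Part 1 gives the order of a $\chi^2_k$ quantile, assuming only that the moments exist. The proof gives $A=2\cdot10^6$. We put $A'=129A$.

### 3.2. The model without covariate

Call a confidence set *honest for $G$* if it contains $\mu$ with probability at least $1-\alpha$ under $P_{Q,G}$, for all $\mu\in\mathcal M$ and $Q\in\mathcal F_\zeta(\mu)$. Such a set may be designed using knowledge of $G$.

**Theorem 3.2.**

1. *For every $n$, the set $\mathcal I_n$ is honest for every $G$.*
2. *Fix $F$, $G$ and $\mu\in\mathcal M$. Suppose that some set honest for $G$, based on $n_0$ observations, excludes $\mu$ with probability at least $1-\alpha$ under $P_{F,G}$. Then so does $\mathcal I_n$ for all $n\ge3A'\{n_0+\log(1/\alpha)\}$.*

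We next identify the optimal length, by which we mean the diameter. Let $e_j(t)=E(Y-t)_+^j$. For $0<\epsilon\le1$, define
$$\tau=\sup\{t:H(t)\ge\epsilon\},\qquad p=\max\{S(\tau),\epsilon/K(\tau)\},$$
$$\sigma^2(\tau)=\int_{[0,\tau)}\frac{e_1(t)^2}{S(t)H(t)}\,dF(t),\qquad \beta=\sup_{t\ge0}e_1(t)\min\{1,\epsilon/H(t)\},$$
and
$$\rho(\epsilon,\zeta)=\sqrt\epsilon\,\sigma(\tau)+\beta+\min\Big\{\frac{e_2(\tau)+\zeta}{\tau},\ \sqrt{p\,(e_2(\tau)+\zeta)}\Big\}.\tag{3.1}$$
For $\epsilon=1/n$, the time $\tau$ is the effective end of follow-up. The first term is a Greenwood standard error. The second is the amount by which the mean can be lowered without detection. The third is the amount by which it can be raised using the second moment that the data leave unexplained.

Write $\Delta_j=Qy^j-Fy^j$ and define the modulus
$$\omega(\epsilon,\zeta)=\sup\{|\Delta_1|:\ d_G^2(F,Q)\le\epsilon,\ \Delta_2\le w|\Delta_1|+\zeta\}.$$

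**Proposition 3.1.** *Let $Fy^2<\infty$.*

1. *If $H(w)\ge\epsilon$, then $\omega(\epsilon,\zeta)\le28\rho(\epsilon,\zeta)$.*
2. *Suppose that $H(t)>0$ for all $t$. There are $c,\epsilon_0>0$, depending only on $F,G,w$, such that for all $\epsilon\le\epsilon_0$ and $\zeta\in[0,1]$ some law $Q$ satisfies*
$$d_G^2(F,Q)\le\epsilon,\qquad|\Delta_1|\ge c\rho(\epsilon,\zeta),\qquad\Delta_2\le\zeta-w|\Delta_1|.$$

**Theorem 3.3.** *Let $F\in\mathcal F_0(m)$, with $m$ in the interior of $\mathcal M$, and suppose that $H(t)>0$ for all $t$.*

1. *If $n\ge1/H(w)$, then with probability at least $1-\alpha$ every $\mu\in\mathcal I_n$ satisfies*
$$|\mu-m|\le28A'\log(1/\alpha)\,\rho(1/n,\zeta).$$
2. *There is $c>0$ such that, for all large $n$ and all $\zeta\in[0,1]$, every set honest for $G$ has length at least $c\rho(1/n,\zeta)$ with probability at least $1/2$ under $P_{F,G}$.*

The lower bound holds at the given pair $(F,G)$, not only at a worst case. The set $\mathcal I_n$ attains it without knowing either law.

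**Corollary 3.1.** *Suppose that $Fy^2<\infty$ and $H(t)>0$ for all $t$.*

1. *We have $\rho(1/n,0)=O(n^{-1/2})$ if and only if*
$$\sigma(\infty)<\infty\qquad\text{and}\qquad\sup_t e_1(t)^2/H(t)<\infty.$$
*In particular, if $\Gamma=E\{Y^2/K(Y)\}<\infty$, then $\rho(\epsilon,0)\le3\sqrt{\Gamma\epsilon}$.*
2. *If $\zeta>0$ is fixed and $C<\infty$ almost surely, then $\sqrt n\,\rho(1/n,\zeta)\to\infty$.*

**Remark 3.1.** The quantity $\Gamma$ is the second moment of the untruncated synthetic response $\delta T/K(T)$ of [21]. When $V$ is known, its finiteness at the true law suffices for honest root-$n$ inference. Part 2 shows that a mere bound on the variance, which suffices for complete data, does not give this rate.

### 3.3. The model with a parametric guide

**Assumption 3.1.**

- A1. $X$ has a density that is bounded and bounded away from zero on $[0,1]$.
- A2. $Y\ge0$, $\operatorname{Var}(Y|X=x)=V(m(x))$ and $\eta\in\mathcal E(L)$.
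- A3. For each cell $I$, the law of $(T,\delta)$ given $X\in I$ equals $P_{F_I,G_I}$ for some $F_I$ and $G_I$ with $|F_Iy^j-E(Y^j|X\in I)|\le B|I|^2$, $j=1,2$.

A3 holds with $B=0$ if $C$ is independent of $(X,Y)$. Section 4.2 verifies it for covariate-dependent censoring with Lipschitz hazards. Write $\omega_I(\epsilon)$ for the modulus of $(F_I,G_I)$ with $\zeta=0$. Proposition 3.1 bounds it explicitly.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds.*

1. *For all $n$ and $h$, $P\{\eta(x_0)\in\mathcal C_n\}\ge1-\alpha$.*
2. *If $nh\ge c_1$, then with probability at least $1-\alpha$ the length of $\mathcal C_n$ is at most*
$$c_1\Big\{(L+B)h^2+(nh)^{-1/2}+\max_{I\ \mathrm{local}}\omega_I\Big(\frac1{nh}\Big)+h^2\max_{I\ \mathrm{global}}\omega_I\Big(\frac1n\Big)\Big\}.$$
*The constant $c_1$ depends only on $\alpha,\mathcal S,J,g,V,w,\mathcal M$ and the bounds in A1.*
3. *Suppose also that $C\sim G$ is independent of $(X,Y)$, and take $B=0$. Suppose that $\eta\in\mathcal E(L/2)$ and that $m$ takes values in the interior of $\mathcal M$. Finally, suppose that $a^{-1}F_0\le F(\cdot|x)\le aF_0$ as measures for all $x$, where $a\ge1$ and $T$ has unbounded support under $P_{F_0,G}$. Let $\rho_0$ be (3.1) for $(F_0,G)$, and put*
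$$r_n=\inf_{n^{-1/2}\le h\le h_0}\{Lh^2+\rho_0(1/(nh),0)\}.$$
*For large $n$ and a suitable $h$, the bound in part 2 is at most $c_2r_n$. Conversely, consider any set with coverage $1-\alpha$ over all conditional laws satisfying A2, for this $G$ and this design. Its length is at least $c_3r_n$ with probability at least $1/2$. The constants $c_2,c_3>0$ do not depend on $n$ or $L$.*

If $\rho_0(\epsilon,0)\asymp\epsilon^\nu$, then
$$r_n\asymp n^{-\nu}+L^{\nu/(2+\nu)}n^{-2\nu/(2+\nu)}.$$
For $\nu=1/2$ this is $n^{-1/2}+L^{1/5}n^{-2/5}$. In that case the whole benefit of the guide survives censoring, including the parametric rate when the guide is correct.

## 4. Examples

### 4.1. Exponential and Pareto models

Let $S(t)=e^{-t}$, $K(t)=e^{-\gamma t}$ with $\gamma>0$, and $V(\mu)=\mu^2$. Then $e^{-\tau}=\epsilon^{1/(1+\gamma)}$, $\beta=p=e^{-\tau}$, $e_2(\tau)=2e^{-\tau}$ and $\sigma^2(\tau)=\int_0^\tau e^{(\gamma-1)t}dt$.

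Next let $S(t)=(1+t)^{-a}$ and $K(t)=(1+t)^{-b}$, with $a>2$, $b>0$ and $V$ the appropriate multiple of $\mu^2$. Then $\tau\asymp\epsilon^{-1/(a+b)}$, $\beta\asymp\tau^{1-a}$, $p\asymp\tau^{-a}$, $e_2(\tau)\asymp\tau^{2-a}$ and $\sigma^2(\tau)\asymp\int_1^\tau t^{1-a+b}dt$.

Theorem 3.3 gives the following optimal lengths.

| Model | $V$ known ($\zeta=0$) | Fixed $\zeta>0$ |
|---|---|---|
| Exponential, $\gamma<1$ | $n^{-1/2}$ | $n^{-1/(2+2\gamma)}$ |
| Exponential, $\gamma=1$ | $(\log n/n)^{1/2}$ | $n^{-1/4}$ |
| Exponential, $\gamma>1$ | $n^{-1/(1+\gamma)}$ | $n^{-1/(2+2\gamma)}$ |
| Pareto, $b\ne a-2$ | $n^{-\min\{1/2,\,(a-1)/(a+b)\}}$ | $n^{-a/(2a+2b)}$ |

In the exponential model the censored proportion is $\gamma/(1+\gamma)$. Above one half, knowing $V$ doubles the exponent.

### 4.2. Covariate-dependent censoring

**Proposition 4.1.** *Let $Y$ and $C$ be independent given $X$. Suppose that their conditional hazards $\lambda(t|x)$ and $\gamma(t|x)$ are $l$-Lipschitz in $x$, uniformly in $t$. Suppose also that $0<\lambda_1\le\lambda\le\lambda_2$ and $\gamma\le\gamma_0\lambda$. Then A3 holds with $B=c(\lambda_1)l^2$. If $\gamma_0<1$, then $\omega_I(\epsilon)=O(\sqrt\epsilon)$ as $\epsilon\to0$, uniformly in $I$.*

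Under A1, A2 and these conditions with $\gamma_0<1$, the length of $\mathcal C_n$ is of order at most $(L+B)h^2+(nh)^{-1/2}$. After rescaling the covariate, this covers the exponential simulation design of [29], where $\gamma_0=1/2$, with the untruncated mean as the target.

## 5. Conclusions

Under censoring, the variance function limits what can be hidden beyond follow-up. For unbounded observed times, formula (3.1) measures this effect at every pair of laws, and the profile likelihood attains the resulting rate.

The results have some limitations. The constant $A$ is far too large for numerical use, so a sharp calibration of (2.1) remains to be found. In regression, $L$ and $B$ must be supplied, and the best bandwidth depends on $\rho_0$. We do not claim that the term $Bh^2$ is optimal under covariate-dependent censoring.

## Appendix: Proofs

We first collect some standard facts. The function $d_G^2$ is jointly convex. *Shrinking $Q$ by $\lambda\in[0,1]$* means replacing it by $F+\lambda(Q-F)$. This multiplies $\Delta_1$ and $\Delta_2$ by $\lambda$, and $d_G^2(F,Q)$ by at most $\lambda$. Hence
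$$\omega(b\epsilon,\zeta)\le b\,\omega(\epsilon,\zeta),\qquad b\ge1.\tag{A.1}$$
Moreover,
$$d_G^2(F,Q)=\int\Big[\int_{[0,c]}(\sqrt{dF}-\sqrt{dQ})^2+\big(\sqrt{F(c,\infty)}-\sqrt{Q(c,\infty)}\big)^2\Big]G(dc),\tag{A.2}$$
and the bracket is nondecreasing in $c$.

Let $\Lambda$ be the cumulative hazard of $F$, and put $\nu(dt)=(1-\Lambda\{t\})H(t)\Lambda(dt)$. For one observation, let
$$M_1(t)=\delta1\{T\le t\}-\Lambda([0,t\wedge T]).$$
For a function $v$, put $r_v(t)=v(t)-E\{v(Y)|Y>t\}$, with $r_v(t)=0$ if $S(t)=0$.

Let $\psi(T,\delta)$ be square integrable and let $v(y)=E\psi(y\wedge C,1\{y\le C\})$. On $\{C<t\}$ the observation is the same for all responses $y\ge t$. Therefore
$$r_v(t)/K(t)=\psi(t,1)-E(\psi\,|\,C\ge t,Y>t).\tag{A.3}$$
Let $a$ be bounded and supported in an interval $[0,\tau]$ with $H(\tau)>0$. By Fubini's theorem and (A.3),
$$E\Big(\psi\int a\,dM_1\Big)=\int a\,\frac{r_v}K\,d\nu,\qquad E\Big(\int a\,dM_1\Big)^2=\int a^2d\nu;\tag{A.4}$$
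compare [14]. The Cauchy–Schwarz inequality then gives
$$\int(r_v/K)^2d\nu\le E\psi^2.\tag{A.5}$$
We also use
$$\int_{[0,\tau)}\frac{dF}{SH}\le\frac1{K(\tau)}\int_{[0,\tau)}d\Big(\frac1S\Big)\le\frac1{H(\tau)}.\tag{A.6}$$

For the whole sample, let $R(t)=\#\{i:T_i\ge t\}$, and let $M$ be the sum of the $n$ copies of $M_1$. If $a$ is predictable and $\lambda|a|\le1$, then
$$\exp\Big\{\lambda\int_{[0,t]}a\,dM-\lambda^2\int_{[0,t]}a^2R\,(1-\Lambda\{\cdot\})\,d\Lambda\Big\}\tag{A.7}$$
is a supermartingale [17, 31]. Ties do not affect this, because at an atom the jump of $M$ is conditionally a sum of independent centred Bernoulli variables. The Duhamel identities used below can be found in [3].

All infima over laws below are universally measurable. Borel conditions on the sample and on $Q$ admit universally measurable selections of $Q$, by the Jankov–von Neumann theorem [5, Chapter 7].

**Proof of Theorem 3.1, part 2.** We may assume that $0<\epsilon\le2$. Let $q=\epsilon/6$ and $\tau=\sup\{t:H(t)\ge q\}$, so that $H(\tau)\ge q\ge P(T>\tau)$. Let $d_*$ be the distance $d_G$ with $C$ replaced by $C\wedge\tau$.

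Put $q_F=P_{F,G}(T>\tau)$, and define $q_Q$ likewise. The part of $d_G^2$ coming from $\{T>\tau\}$ is at most
$$q_F+q_Q\le3q_F+2(\sqrt{q_F}-\sqrt{q_Q})^2.$$
In $d_*^2$ that part is replaced by $(\sqrt{q_F}-\sqrt{q_Q})^2$. Thus $d_G^2\le2d_*^2+3q$, and
$$d_*^2(F,Q)\ge\epsilon/4\qquad\text{whenever }Qu\in\mathcal B.\tag{A.8}$$

*Step 1: a good event.* Let $\hat S$ be the survival function of $\hat F$. Let $\chi(t)$ be the predictable indicator that $t\le\tau$, $R(t)\ge nH(t)/2$ and $\hat S(t-)\le2S(t-)$. Let $E$ be the event that $\chi=1$ on $[0,\tau]$.

By the ratio inequality of [34], the condition on $R$ holds throughout $[0,\tau]$ except with probability $e^{-nq/8}$. As long as $\chi=1$, we have for $t<\tau$
$$\frac{\hat S(t)}{S(t)}-1=-\int_{[0,t]}a\,dM,\qquad a(s)=\frac{\chi(s)\hat S(s-)}{S(s)R(s)}\,1\{s<\tau\}.$$
Here $|a|\le4/(nq)$, and by (A.6) the predictable variation is at most $8/(nq)$. Apply (A.7) to $-a$ with $\lambda=nq/16$. The martingale reaches $1$ with probability at most $e^{-nq/32}$, and otherwise $\hat S$ cannot cross $2S$ before $\tau$. Hence $P(E^c)\le2e^{-n\epsilon/192}$.

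*Step 2: from deviance to distance.* Let $\hat G$ be the reverse Kaplan–Meier estimator, in which events precede censorings at ties. Then $P_{\hat F,\hat G}$ is the empirical law of the data, and $\hat S(t-)\hat G[t,\infty]=R(t)/n$. Hence
$$D_n(Q)=n\,\mathrm{KL}(P_{\hat F,\hat G}\|P_{Q,\hat G})\ge n\,d^2_{\hat G}(\hat F,Q).$$
On $E$ we have $K(t)\le4\hat G[t,\infty]$ for $t\le\tau$. Since the bracket in (A.2) is monotone, $d_*^2(\hat F,Q)\le4D_n(Q)/n$ on $E$.

*Step 3: averaging.* We adapt the conditional averaging argument of [8]. Fix $j$. Let $\mathcal A$ be the part of $E$ on which some $Q$ satisfies $Qu\in\mathcal B$, $Q|u|\le j$ and $D_n(Q)<n\epsilon/64$. Suppose that $P(\mathcal A)>0$, select such a $Q$ measurably, and set
$$\bar Q=E(Q|\mathcal A),\qquad\bar F=E(\hat F|\mathcal A).$$
By convexity, $\bar Qu\in\mathcal B$ and $d_*^2(\bar F,\bar Q)\le\epsilon/16$. So (A.8) and the triangle inequality give $d_*^2(F,\bar F)\ge\epsilon/16$.

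Let $f$ and $\bar f$ be densities of the observed-data laws of $F$ and $\bar F$ under censoring by $C\wedge\tau$. Put
$$\psi=\frac{\bar f-f}{\bar f+f},\qquad\Theta=\int\frac{(\bar f-f)^2}{\bar f+f}\ge\frac\epsilon{16}.$$
Then $|\psi|\le1$ and $\int\psi^2f\le\Theta$. The function $v$ associated with $\psi$ is constant on $(\tau,\infty)$ and satisfies $\bar Fv-Fv=\Theta$. On $E$,
$$\hat Fv-Fv=\int_{[0,\tau]}\frac{\chi(t)\hat S(t-)r_v(t)}{R(t)}\,dM(t).$$
By (A.3), the integrand is at most $8/n$ in absolute value. By (A.5), the predictable variation is at most $8\Theta/n$. Jensen's inequality and (A.7) with $\lambda=n/16$ give
$$P(\mathcal A)\,e^{n\Theta/16}\le E\big[1_{\mathcal A}\,e^{n(\hat Fv-Fv)/16}\big]\le e^{n\Theta/32}.$$
Thus $P(\mathcal A)\le e^{-n\epsilon/512}$. Let $j\to\infty$ and add $P(E^c)$. □

Part 1 needs two lemmas. Put $\kappa=1/120$. In these lemmas and in the definition of $\Psi_n$, infima are taken over finitely supported laws.

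**Lemma A.1.** *Let $\mathbb P_n$ be the empirical law of $n\ge2$ independent draws from a law $P$, and let $v$ be $P$-integrable. Then*
$$E\exp\inf_Q\{\kappa n\,\mathrm{KL}(\mathbb P_n\|Q)+Qv\}\le e^{Pv}.$$

*Proof.* Put $\lambda=3\kappa=1/40$. We first show that, for every $\xi$ with $P\xi=0$,
$$Ee^{\lambda\varphi}\le1,\qquad\text{where }\varphi=\inf_Q\{\mathrm{KL}(\mathbb P_2\|Q)+Q\xi\}.\tag{A.9}$$
If $c=-\inf\xi$ is infinite, then $\varphi=-\infty$, so assume that it is finite. Let $\xi_1,\xi_2$ be the two observed values of $\xi$, and put $s=(\xi_1+\xi_2)/2$ and $b=|\xi_1-\xi_2|/2$.

We use two choices of $Q$. The first gives weight $1/(1+s+c)$ to $\mathbb P_2$ and the rest to a near minimizer of $\xi$. The second gives weights $(1\pm t)/2$ to the two observations, with $t=b/(1+b)$ and the larger weight on the smaller value. They yield
$$\varphi\le1-c+\log(1+s+c),\qquad\varphi\le s-\frac{b^2}{2(1+b)}.$$
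If $c\ge3$, the first bound and Jensen's inequality give $Ee^{\lambda\varphi}\le\{e^{1-c}(1+c)\}^\lambda\le1$.

If $c<3$, we claim that
$$e^{\lambda\varphi}\le1+\lambda s+\lambda^2\xi_1\xi_2 .$$
The right side has mean one, so the claim implies (A.9). There are two cases.

- If $s\le4$, then $s\ge-3$ and $b\le7$. The second bound gives
$$e^{\lambda\varphi}\le e^{\lambda s}e^{-\lambda b^2/16}\le e^{\lambda s}-0.88\lambda b^2/16\le1+\lambda s+\lambda^2(s^2-b^2),$$
and $s^2-b^2=\xi_1\xi_2$.
- If $s>4$, the first bound gives $e^{\lambda\varphi}\le\{e(1+s)\}^\lambda\le1+\lambda(1+s/2)$. The last inequality holds at $s=4$, and its left side has slope at most $\lambda/2$ thereafter. Since $\xi_1\xi_2\ge-6s-9$ and $1+s/2\le s-\lambda(6s+9)$, the claim follows.

For general $n$, put $l=\lfloor n/2\rfloor$ and $\xi=(v-Pv)/(l\lambda)$, and note that $\kappa n\le l\lambda$. Average near-optimal laws over all pairs of observations. By joint convexity of KL, the infimum in the lemma is at most $Pv+l\lambda U$, where $U$ is the U-statistic with kernel $\varphi$. Hoeffding's representation of $U$ as an average of means of $l$ independent terms [20] gives $Ee^{l\lambda U}\le(Ee^{\lambda\varphi})^l\le1$. □

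**Lemma A.2.** *Let $\Psi_n(v)=\inf_Q\{\kappa D_n(Q)+Qv\}$, where $Q$ ranges over laws on $\mathcal Y$. If $v$ is $F$-integrable, then $Ee^{\Psi_n(v)}\le2e^{Fv}$.*

*Proof.* Condition on the censoring times and use induction on $n$. We may assume that $v$ is bounded below, since otherwise $\Psi_n(v)=-\infty$. For $n=0$ we have $\Psi_0(v)=\inf v$.

For $n=1$, put $Z=v(Y_1)-\inf v$. Give mass $\kappa/(\kappa+Z)$ to $Y_1$ and the rest to a near minimizer of $v$. Whether or not $Y_1$ is censored, this yields
$$\Psi_1(v)\le\inf v+\kappa+\kappa\log(1+Z/\kappa).$$
By Jensen's inequality, $Ee^{\Psi_1(v)-Fv}\le e^{\kappa-EZ}(1+EZ/\kappa)^\kappa\le e^\kappa\le2$.

Now let $n\ge2$, and let $c$ be the smallest censoring time. If $F(c,\infty)=0$, nothing is censored and Lemma A.1 applies. Otherwise, put $Z_i=Y_i$ if $Y_i\le c$ and $Z_i=*$ if not. Let $\mathbb P_n$ be the empirical law of the $Z_i$. Given the $Z_i$, the subjects with $Y_i>c$ and $C_i>c$ form a censored sample of size less than $n$ from $F'=F(\cdot|Y>c)$. Denote its deviance by $D'$, and the corresponding infimum over laws on $\mathcal Y\cap(c,\infty)$ by $\Psi'$.

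A law $Q$ is specified by the law $Q_1$ that it induces for $Z$ and by its conditional law $Q'$ on $(c,\infty)$. The likelihood factorizes, so
$$D_n(Q)=n\,\mathrm{KL}(\mathbb P_n\|Q_1)+D'(Q').$$
Hence, for every $Q_1$,
$$\Psi_n(v)\le\kappa n\,\mathrm{KL}(\mathbb P_n\|Q_1)+\int_{[0,c]}v\,dQ_1+\Psi'(Q_1\{*\}v).$$
Define $v_1=v$ on $[0,c]$ and $v_1(*)=F'v$. By the induction hypothesis,
$$E(e^{\Psi_n(v)}|Z_1,\dots,Z_n)\le2\exp\{\kappa n\,\mathrm{KL}(\mathbb P_n\|Q_1)+Q_1v_1\}.$$
Take the infimum over $Q_1$ and apply Lemma A.1, noting that $Ev_1(Z_1)=Fv$. □

**Proof of Theorem 3.1, part 1.** We may assume that $Fu=0$. Restrict $\mathcal Y$ to those $y$ for which $u(y)$ lies in the linear span of the support of $u(Y)$, and use coordinates in that span. This only shrinks the set of available laws and does not increase $k$. If the span is $\{0\}$, the Kaplan–Meier law has deviance zero, with its remaining mass placed at the unobserved response of a last censored subject. So we may assume that $k\ge1$ and that $P(\theta^Tu(Y)<0)>0$ for every $\theta\ne0$.

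Zero is then interior to the convex hull of $u(\mathcal Y)$. The convex function $b\mapsto\inf\{D_n(Q):Qu=b\}$ is therefore finite near zero. Let $D^0$ be its value at zero. The function $\Psi(\theta)=\Psi_n(\theta^Tu)$ is concave, and the existence of a subgradient gives a $\hat\theta$ with $\Psi(\hat\theta)=\kappa D^0$.

Put $s=512(k+z+2)$ and $\gamma=\kappa/128$. Define the deterministic objects
$$N(\theta)=\sup\{-\theta^TQu:\ Q\in\mathcal P,\ nd_G^2(F,Q)\le s\},\qquad\mathcal K=\{\theta:N(\theta)\le\gamma s\}.$$
The function $N$ is sublinear, lower semicontinuous and positive away from zero. So $\mathcal K$ is compact and convex. If $N(\theta)=\infty$, then $\theta^Tu$ is unbounded below and $\Psi(\theta)=-\infty$. Hence $\hat\theta$ lies in the linear span of $\mathcal K$. Integrals and volumes below refer to this span, of dimension $l\le k$, with counting measure if $l=0$. We bound $\int e^{\Psi/2}$ from both sides.

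*Upper bound.* Let $nd_G^2(F,Q)\le s$ and $\bar Q=(F+Q)/2$. Then
$$\int\frac{(dP_{F,G})^2}{dP_{\bar Q,G}}\le1+d_G^2(F,Q)\le1+s/n.$$
The Cauchy–Schwarz inequality and Lemma A.2, applied under $\bar Q$, give $Ee^{\Psi(\theta)/2}\le\sqrt2\,e^{s/2+\theta^TQu/4}$. Optimizing over $Q$ and integrating,
$$E\int e^{\Psi/2}\le\sqrt2\,e^{s/2}\int e^{-N/4}=\sqrt2\,e^{s/2}\,l!\Big(\frac4{\gamma s}\Big)^l\operatorname{vol}\mathcal K\le\sqrt2\,e^{s/2}\Big(\frac4\gamma\Big)^k\operatorname{vol}\mathcal K.\tag{A.10}$$

*Lower bound.* Fix $\theta\in\mathcal K$ and an integer $j\ge0$. If $-\theta^TQu>2^j\gamma s$, then $nd_G^2(F,Q)>2^js$, as one sees by shrinking $Q$ by $2^{-j}$. Apply part 2 to each of these half-spaces. Except with probability $3\sum_je^{-2^js/512}\le6e^{-s/512}$, we have for every $j$
$$-\theta^TQu>2^j\gamma s\quad\Longrightarrow\quad\kappa D_n(Q)\ge2^{j+1}\gamma s.$$
These implications give $\Psi(\theta)\ge-\gamma s$.

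By Fubini's theorem and Markov's inequality, except with probability $12e^{-s/512}$, this bound holds on a subset of $\mathcal K$ with at least half its volume. We contract that subset towards $\hat\theta$, as in the analysis of universal portfolios [6]. For $\theta$ in the subset, concavity gives $\Psi\{(\hat\theta+\theta)/2\}\ge(\kappa D^0-\gamma s)/2$. Therefore
$$\int e^{\Psi/2}\ge2^{-k-1}e^{(\kappa D^0-\gamma s)/4}\operatorname{vol}\mathcal K.$$

Combine this with Markov's inequality applied to (A.10). Except with probability $12e^{-s/512}+e^{-s}\le e^{-z}$,
$$\kappa D^0\le(6+\gamma)s+4k\log(8/\gamma)+6\log2\le7s.$$
Thus $D^0\le840s<2\cdot10^6(k+z)$. □

**Proof of Theorem 3.2.** Part 1 follows from Theorem 3.1 with $u=(y,y^2)$.

For part 2, let $Q\in\mathcal F_\zeta(\mu)$ and $z=\log(1/\alpha)>2$. The competing set yields a test between $P_{F,G}$ and $P_{Q,G}$ with both errors at most $\alpha$. So the Hellinger affinity satisfies
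$$\{1-d_G^2(F,Q)/2\}^{n_0}\le2\sqrt\alpha\le e^{-z/6}.$$
It follows that $d_G^2(F,Q)\ge2z/(6n_0+z)\ge A'z/n$. The constraints defining $\mathcal F_\zeta(\mu)$ are convex in $Qu$, and $A'z/64>A(2+z)$. Part 2 of Theorem 3.1 completes the proof. □

**Proof of Proposition 3.1.** Put $\sigma=\sigma(\tau)$, $\rho_1=\sqrt\epsilon\,\sigma+\beta$ and $a_0=e_1/(SK)$ on $[0,\tau)$. Then
$$\int a_0^2\,d\nu=\sigma^2,\qquad\int a_0\,d\Lambda\le\sigma/\sqrt\epsilon,\qquad\epsilon\sup a_0\le\beta,\qquad e_1(\tau)\le\beta.\tag{A.11}$$
The second relation follows from the Cauchy–Schwarz inequality and (A.6). The last two follow from the continuity of $e_1$ and the inequality $S(t)K(t)\ge H(t+)$.

*Part 1.* Let $d_G^2(F,Q)\le\epsilon$. Let $v$ be 1-Lipschitz and constant on $[\tau,\infty)$, and define the synthetic response
$$\psi=\int_{[0,\tau)}(r_v/K)\,dM_1.$$
The function $t\mapsto E\{v(Y)|Y>t\}$ has differential $-r_v\,d\Lambda$. Hence averaging $\psi$ over $C$, with the response fixed at $y$, gives $v(y)-Fv$ for every $y$. Also $|r_v|/K\le a_0$. So (A.4) and (A.11) give $E\psi^2\le\sigma^2$ and $|\psi|\le\beta/\epsilon+\sigma/\sqrt\epsilon$. For densities $f$ and $f'$ we have $f'-f=2\sqrt f(\sqrt{f'}-\sqrt f)+(\sqrt{f'}-\sqrt f)^2$. It follows that
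$$|Qv-Fv|=|P_{Q,G}\psi-P_{F,G}\psi|\le2\sqrt\epsilon\,\sigma+\epsilon\sup|\psi|\le3\rho_1.\tag{A.12}$$

Let $b=Q(y-\tau)_+$. Applying (A.12) to $y\wedge\tau$ gives $|\Delta_1|\le4\rho_1+b$. By (A.2),
$$K(\tau)\big(\sqrt{Q(\tau,\infty)}-\sqrt{S(\tau)}\big)^2\le\epsilon.$$
Thus $Q(\tau,\infty)\le4p$, and so $Q(y-\tau)_+^2\ge b^2/(4p)$.

Now write $y^2=(y\wedge\tau)^2+2\tau(y-\tau)_++(y-\tau)_+^2$, and apply (A.12) to $(y\wedge\tau)^2/(2\tau)$. This gives
$$\Delta_2\ge-8\tau\rho_1+2\tau b+\frac{b^2}{4p}-e_2(\tau).$$
If $\Delta_2\le w|\Delta_1|+\zeta$, then, since $w\le\tau$,
$$\tau b+\frac{b^2}{4p}\le12\tau\rho_1+e_2(\tau)+\zeta.$$
So either $b\le24\rho_1$, or $b$ is at most twice the last term of (3.1). In both cases $|\Delta_1|\le28\rho$.

*Part 2.* We have $\tau\to\infty$ as $\epsilon\to0$. Let $\sigma_w^2$ be the part of $\sigma^2$ coming from $[w,\tau)$. It increases to a positive, possibly infinite, limit, while the remaining part is constant. Hence $\sigma\le c'\sigma_w$ for small $\epsilon$. The supremum defining $\beta$, restricted to $t<w$, is $O(\epsilon)$, and so is at most $c'\sqrt\epsilon\,\sigma_w$. Three perturbations now account for the three terms of $\rho$.

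(a) Let $a=\sqrt\epsilon\,a_01_{[w,\tau)}/\sigma_w$ and $\phi(y)=a(y)-\int_{[0,y]}a\,d\Lambda$. The function $\phi$ is bounded and has mean zero. As in (A.11), $\int a\,d\Lambda\le1$, so $\phi\ge-1$. Take $dQ=(1+\phi)\,dF$. Then $dP_{Q,G}/dP_{F,G}=1+\int a\,dM_1$, and so $d_G^2\le\int a^2d\nu=\epsilon$. Formula (A.4) without censoring gives $\Delta_1=-\sqrt\epsilon\,\sigma_w$. It also gives $\Delta_2\le2w\Delta_1$, because $y^2-t^2\ge2w(y-t)$ for $y>t\ge w$.

(b) For $t\ge w$, replace $Y$ by $Y\wedge t$ with probability $\lambda=\min\{1,\epsilon/H(t)\}$. The observation changes with probability at most $\lambda H(t)$, so $d_G^2\le2\epsilon$. Here $\Delta_1=-\lambda e_1(t)$ and $\Delta_2\le2w\Delta_1$.

(c) Let $b$ be one quarter of the last term of (3.1). If $b\le2e_1(\tau)$, that term is at most $8\beta$ and is already covered. Otherwise, note that $S(\tau)\le p\le S(\tau-)$. Move to the point $\tau+b/p$ all the mass beyond $\tau$, together with mass $p-S(\tau)$ from $\tau$. The observation changes with probability at most
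$$S(\tau)K(\tau+)+\{p-S(\tau)\}K(\tau)\le2\epsilon,$$
so $d_G^2\le4\epsilon$. Also $\Delta_1=b-e_1(\tau)\in[b/2,b]$, and
$$\Delta_2+w\Delta_1=(2\tau+w)\Delta_1+b^2/p-e_2(\tau)\le3\tau b+b^2/p-e_2(\tau)\le\zeta.$$

Choose a perturbation for which $|\Delta_1|$ is at least half the supremum over these constructions, and shrink it by $1/4$. □

**Proof of Theorem 3.3.** Let $z\ge2$ and $\epsilon=A'z/n$. Apply part 2 of Theorem 3.1 to the two convex sets
$$\{\pm\Delta_1>\omega(\epsilon,\zeta),\ \ \Delta_2\le\pm w\Delta_1+\zeta\},$$
and use (A.1). With probability at least $1-e^{-z}$, every law $Q$ satisfies
$$D_n(Q)\le A(2+z)\ \text{ and }\ \Delta_2\le w|\Delta_1|+\zeta\quad\Longrightarrow\quad|\Delta_1|\le A'z\,\omega(1/n,\zeta).\tag{A.13}$$
Every $Q\in\mathcal F_\zeta(\mu)$ satisfies the condition on $\Delta_2$. Part 1 therefore follows from Proposition 3.1.

For part 2, take the law of Proposition 3.1(2) with $\epsilon=1/n$. By (A.6), $\rho$ is bounded for small $\epsilon$. After shrinking by a constant factor, we thus have a law $Q$ with
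$$\mu=Qy\in\mathcal M,\qquad|\mu-m|\ge c\rho(1/n,\zeta),\qquad d_G^2(F,Q)\le1/(64n).$$
The bound on $\Delta_2$ gives $Qy^2\le W(\mu)+\zeta$.

If $Qy^2<W(\mu)$, we *complete* $Q$ as follows. Mix it, with weight $\lambda$, with the law on $\{0,y_1\}$ that has mean $\mu$. Choose $y_1\ge\mu$ so that $(1-\lambda)Qy^2+\lambda\mu y_1=W(\mu)$. This is possible for arbitrarily small $\lambda>0$, and it increases $d_G(F,Q)$ by at most $\sqrt{2\lambda}$.

We obtain a law $Q\in\mathcal F_\zeta(\mu)$ with $nd_G^2(F,Q)\le1/16$. The laws of the two samples are then within $1/4$ in total variation. Under $P_{F,G}$, an honest set therefore contains both $m$ and $\mu$ with probability at least $1-2\alpha-1/4\ge1/2$. □

**Proof of Corollary 3.1.** Suppose that $\rho(1/n,0)=O(n^{-1/2})$. The first term of (3.1) shows that $\sigma(\infty)<\infty$. If $1/(n+1)\le H(t)\le1/n$, the second term gives $e_1(t)=O(n^{-1/2})$. Hence $e_1^2/H$ is bounded.

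Conversely, suppose that $\sigma(\infty)<\infty$ and $b=\sup e_1^2/H<\infty$. Then $\beta\le\sqrt{b\epsilon}$. In the absence of censoring, the martingale of conditional expectations of $Y$ has increments $-(e_1/S)\,dM_1$. Computing $\operatorname{Var}(Y|Y>\tau)$ from it gives
$$e_2(\tau)=\frac{e_1(\tau)^2}{S(\tau)}+\int_{(\tau,\infty)}\frac{e_1(t)^2\,dF(t)}{S(t)S(t-)}\le\{b+\sigma^2(\infty)\}K(\tau+).$$
Since $pK(\tau+)\le\epsilon$, the last term of (3.1) is $O(\sqrt\epsilon)$.

If $\Gamma<\infty$, then (A.5) with $\psi=\delta T/K(T)$ gives $\sigma^2(\infty)\le\Gamma$. Also $e_2(t)\le\Gamma K(t+)$ and $e_1^2\le Se_2$. So each of the three terms is at most $\sqrt{\Gamma\epsilon}$.

For part 2, note that
$$\rho(\epsilon,\zeta)/\sqrt\epsilon\ge\min\{\zeta/(\tau\sqrt\epsilon),\ \sqrt{\zeta/K(\tau)}\}.$$
This tends to infinity, because $\epsilon\tau^2\le\tau^2S(\tau-)\to0$ and $K(\tau)\to0$. □

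**Proof of Theorem 3.4.** *Part 1.* Given which observations fall in $I$, they form an i.i.d. sample from $P_{F_I,G_I}$. By A2, A3 and Hoeffding's inequality, except with probability $4e^{-z}$,
$$|F_Iy-\operatorname{av}_Im(X_i)|\le t_I,\qquad|F_Iy^2-\operatorname{av}_IW(m(X_i))|\le t_I.\tag{A.14}$$
By Theorem 3.1, except with probability $e^{-z}$, some $Q$ with the first two moments of $F_I$ has $D_I(Q)\le A(2+z)$. A union bound over the $J+2$ cells shows that $\eta$ is accepted with probability at least $1-\alpha$.

*Part 2.* If $nh$ is large enough, the following hold in all cells with probability at least $1-\alpha$: the bounds (A.14), the implication (A.13) for $(F_I,G_I)$ with $\zeta=0$, and $n_I\ge nP(X\in I)/2$.

Let $\tilde\eta$ be accepted, and let $Q$ be the corresponding law in cell $I$. Suppose that $\tilde m-m$ has constant sign on $I$, and put $b=\operatorname{av}_I(\tilde m-m)(X_i)$. Relative to $F_I$, we then have
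$$|\Delta_1-b|\le2t_I,\qquad\Delta_2\le(w-1)|b|+2t_I\le(w-1)|\Delta_1|+2wt_I.$$
So either $|\Delta_1|\le2wt_I$ or (A.13) applies. Hence there is a point $\xi_I\in I$ with
$$|(\tilde\eta-\eta)(\xi_I)|\le c\{t_I+\omega_I(1/n_I)\}.\tag{A.15}$$
If $\tilde m-m$ does not have constant sign on $I$, then (A.15) holds at one of its zeros.

Write $\tilde\eta-\eta=s+r$, with $s\in\mathcal S$ and $\|r''\|_\infty\le2L$. After moving an affine function into $s$, we may assume that $\|r\|_\infty\le L$. The choice of $J$ gives $\|s\|_\infty\le2\max|s(\xi_I)|$, where the maximum is over the global cells. Also $\|s''\|_\infty\le c\|s\|_\infty$ on $\mathcal S$. So (A.15) and (A.1) yield
$$\|(\tilde\eta-\eta)''\|_\infty\le c\Big\{L+B+n^{-1/2}+\max_{I\ \mathrm{global}}\omega_I(1/n)\Big\}.$$
The two local points $\xi_I$ lie on either side of $x_0$. Linear interpolation between them gives
$$|(\tilde\eta-\eta)(x_0)|\le\max_{I\ \mathrm{local}}|(\tilde\eta-\eta)(\xi_I)|+\tfrac12h^2\|(\tilde\eta-\eta)''\|_\infty.$$
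Together with (A.15) and (A.1), this proves part 2.

*Part 3.* Let $\omega_0$ be the modulus of $(F_0,G)$ with $\zeta=0$. For small $\epsilon$, Proposition 3.1 gives $\omega_0(\epsilon)\asymp\rho_0(\epsilon,0)\ge c\sqrt\epsilon$.

Here $F_I$ is the law of $Y$ given $X\in I$, so $F_I\le aF_0$. For any law $Q$, the measure $F_0+(Q-F_I)/a$ is therefore a law. By joint convexity, its squared distance from $F_0$ is at most $d_G^2(F_I,Q)/a$. Thus $\omega_I\le a\omega_0$, and the upper bound follows from part 2.

For the lower bound, let $h$ be the largest number of the form $2^{-j}h_0$ with $Lh^2\le\omega_0(1/(nh))$. For large $n$ we have $h\ge n^{-1/2}$. There are two cases.

- If $h=h_0$, then $r_n\le c\,\omega_0(1/(nh))$. Put $\phi\equiv1$.
- If $h<h_0$, then evaluating the infimum at $2h$ gives $r_n\le cLh^2\le c\,\omega_0(1/(nh))$. Put $\phi(x)=\phi_0((x-x_0)/h)$, where $\phi_0$ is a fixed $C^2$ function supported in $[-1,1]$, with $0\le\phi_0\le\phi_0(0)=1$.

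In both cases, $\tilde\eta=\eta\pm c_3r_n\phi$ belongs to $\mathcal E(L)$ if $c_3$ is small.

Take $Q$ from Proposition 3.1(2) for $(F_0,G)$, with $\zeta=0$ and $\epsilon=c_4/(nh)$ for a small constant $c_4$. By (A.1), its mean shift satisfies $|\Delta_1|\ge cc_4r_n$. Choose the sign in $\tilde\eta$, and decrease $c_3$, so that
$$\lambda(x)=\{\tilde m(x)-m(x)\}/\Delta_1\in[0,1/a].$$
Then $Q_x=F(\cdot|x)+\lambda(x)(Q-F_0)$ is a law. It has mean $\tilde m(x)$, second moment at most $W(\tilde m(x))$, and squared distance at most $\epsilon$ from $F(\cdot|x)$.

Complete each $Q_x$ as in the proof of Theorem 3.3, using a common small weight. This gives a model that satisfies A2 and has regression function $\tilde\eta$. It differs from the true model only on a set of covariate values of probability $O(h)$. So the squared Hellinger distance per observation is $O(c_4/n)$, which is at most $1/(16n)$ for small $c_4$. As before, an honest set contains both $\eta(x_0)$ and $\tilde\eta(x_0)$ with probability at least $1/2$. □

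**Proof of Proposition 4.1.** Let $E_I$ denote expectation given $X\in I$. Define the weights
$$w_1=\frac{H(t|X)}{E_IH(t|X)},\qquad w_2=\frac{S(t|X)}{E_IS(t|X)}.$$
The pooled observations have law $P_{F_I,G_I}$, where $F_I$ and $G_I$ have hazards $E_I\{w_1\lambda(t|X)\}$ and $E_I\{w_1\gamma(t|X)\}$. The law of $Y$ given $X\in I$ has hazard $E_I\{w_2\lambda(t|X)\}$.

Both weights have mean one, and their logarithms oscillate by at most $2l|I|t$ and $l|I|t$. Hence $E_I|w_1-w_2|\le6l|I|t$. For any fixed $x_1\in I$, the two hazards for $Y$ therefore differ by
$$\big|E_I[(w_1-w_2)\{\lambda(t|X)-\lambda(t|x_1)\}]\big|\le6l^2|I|^2t.$$
Both hazards are at least $\lambda_1$. So the two survival functions differ by at most $3l^2|I|^2t^2e^{-\lambda_1t}$. Integrating against $1$ and $2t$ gives A3.

Let $S_I$, $K_I$ and $H_I$ correspond to $(F_I,G_I)$, and let $\gamma_0<1$. Then $K_I\ge S_I^{\gamma_0}$, so
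$$\int\frac{y^2\,dF_I}{K_I}\le\frac1{1-\gamma_0}\int_0^\infty2y\,e^{-(1-\gamma_0)\lambda_1y}\,dy<\infty.$$
Also $H_I(t)\ge e^{-2\lambda_2t}$. Proposition 3.1 and Corollary 3.1 complete the proof. □
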